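\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\V{\mathcal{V}}
\def\hS{\hat\Sigma}

\title{Post-Selection Inference for Sequential Regression Procedures\\
with Unknown Noise Covariance or Random Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated Gaussian test of Tibshirani, Taylor, Lockhart and Tibshirani is exact after any polyhedral selection event, provided that the covariance of the response is known. We prove finite-sample guarantees for the same test when the covariance is estimated, even inconsistently. If the polyhedron has $m$ constraints and probability $q$, and the covariance is estimated on $N$ degrees of freedom, the conditional size is off by $O(\sqrt{\log(2m/q)/N})$. This holds in every dimension, for every mean, covariance and polyhedron, and the rate is attained. For independent errors with unknown, unequal variances, two degrees of freedom per observation suffice when the contrast is spread over many observations. With Gaussian predictors of unknown covariance, no replication is needed: at step $k$ of least angle regression or the lasso, we test a population regression coefficient with error $O(\sqrt{k\log p/n})$ at bounded signal strength. This last result needs no sparsity or eigenvalue bounds, and it allows heavy-tailed and binary responses.
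\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a response vector $y\in\R^n$ follows the model
\begin{equation}
\label{eq:mod}
y\sim N(\theta,\Sigma),
\end{equation}
and that forward stepwise regression (FS), least angle regression (LAR), or the lasso is run for $k$ steps on predictors $X\in\R^{n\times p}$. \citet{TTLT} showed that each outcome of these procedures corresponds to a polyhedron $\cP=\{y:\Gamma y\geq u\}$. Their main result is that a {\it truncated Gaussian (TG)} p-value for a contrast $v^T\theta$ is exactly uniform under the null, given $y\in\cP$ (Lemmas 2 and 3 and Section 4 of that paper). Neither the mean nor the shape of the polyhedron is restricted. However, $\Sigma$ must be known, and the hypothesis is defined in terms of a fixed $X$.

Our aim is to remove the need to know $\Sigma$ while still leaving the mean and the polyhedron unrestricted. The same argument will then give tests of population coefficients when $X$ is random.

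The obvious remedy is to plug in an estimate $\hS$, and the usual justification is that the resulting p-value is close to the one based on $\Sigma$. A small example shows that this can be false. Let $n=2$, $\theta=0$, $\Sigma=I$, $v=e_1$ and $\cP=\{|y_2|\leq 1/N\}$, and let $\hS$ be an independent sample covariance on $N$ degrees of freedom. The TG test conditions on the line through $y$ in the direction $\Sigma v$. This line is horizontal, and the p-value is $1-\Phi(y_1)$. The line in the direction $\hS v$ has slope of order $N^{-1/2}$, so it leaves $\cP$ almost immediately, and the plug-in p-value is $(1\pm Ny_2)/2+o_P(1)$. Although $\hS$ is consistent, the two p-values are asymptotically {\it independent}. High dimensions bring a second difficulty, since $\hS$ is singular when $N<n$.

The plug-in p-value in this example is nevertheless nearly uniform. We show that this is a general phenomenon, and we determine its rate.

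\subsection{Related work}

The TG framework is due to \citet{TTLT} and \citet{lee}. \citet{TRTW} prove asymptotic validity under nonnormal errors for fixed $p$, and give conservative versions for an unknown scalar variance. Their simulations suggest validity in some heteroskedastic and high-dimensional problems outside their theory. \citet{tian} allow $p$ to grow, with known variances and an assumed lower bound on the width of the truncation interval. \citet{azais} studentize the first-step spacing test for LAR.

Closest to our work are the results on plug-in covariance matrices. \citet{TT} suggest estimating the covariance by the pairs bootstrap when $X$ is random. \citet{markovic} and \citet{andrews} justify consistent plug-in estimates in fixed dimension. \citet{jasiak} allow a growing dimension, under conditions on rates, stability and selection probabilities. These papers cover more general sampling distributions than ours, so we do not subsume them. What we add is a finite-sample bound that requires neither consistency of $\hS$ nor stability of the truncation limits, and that remains useful for exponentially rare events.

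Other constructions for an unknown covariance have been given for clustering \citep{chen} and for difference-in-differences \citep{hoshino}. Population coefficients can also be reached by sample splitting \citep{rinaldo}, which changes the selection.

Our proofs use Stein's method and Stein kernels \citep{stein}; Stein's method has been applied to carved pivots by \citet{panigrahi}. Bounding selection effects by a log probability or an entropy is in the spirit of \citet{russo}. Basing a test on the randomness of $X$ is the idea behind model-X inference \citep{candes}, where the law of $X$ is known. The step that we believe to be new is to use the noise in $\hS$ itself to control the instability of the truncation limits.

\subsection{Notation and outline}

We write $\Phi,\phi$ for the standard normal CDF and density, and $F_{\mu,s^2}^{[a,b]}$ for the CDF of $N(\mu,s^2)$ truncated to $[a,b]$. The Euclidean norm is $\|\cdot\|$ and the entrywise product is $\circ$. The projection onto the span of the columns $X_B$ is $P_B$, and $P_B^\perp=I-P_B$. For $0<\alpha<1$, let
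\[
\bar\alpha=\min\{\alpha,1-\alpha\},\qquad \Lambda=\log(2/\bar\alpha),\qquad C_\alpha=C\Lambda^{5/2},
\]
where $C$ is a universal constant whose value may change between appearances.

Section \ref{sec:summary} summarizes the results. Section \ref{sec:poly} treats a general polyhedron, and Section \ref{sec:seq} treats sequential regression, with fixed and then random predictors. Section \ref{sec:disc} discusses limitations. Proofs are in the appendix.

\section{Summary of results}
\label{sec:summary}

Let $\Gamma$ have $m\geq1$ rows, and let $\hS$ satisfy $s^2=v^T\hS v>0$. Define the slacks $d=\Gamma y-u$ and the slopes $\gamma=\Gamma\hS v$. For $y\in\cP$, the point $y+x\hS v$ lies in $\cP$ exactly when $-x_-\leq x\leq x_+$, where
\[
x_-=\min_{i:\gamma_i>0}d_i/\gamma_i,\qquad x_+=\min_{i:\gamma_i<0}d_i/|\gamma_i|,
\]
and an empty minimum is $\infty$. With $\V^{\rm lo}=v^Ty-s^2x_-$ and $\V^{\rm up}=v^Ty+s^2x_+$, the p-value for $H_0:v^T\theta=\mu$ is
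\begin{equation}
\label{eq:T}
T(\mu)=1-F_{\mu,s^2}^{[\V^{\rm lo},\V^{\rm up}]}(v^Ty).
\end{equation}
This is the statistic of \citet{TTLT} with $\hS$ in place of $\Sigma$. Write $T=T(v^T\theta)$. Assuming $\P(y\in\cP)>0$, we define the {\it size error} and the {\it complexity} of the selection event by
\[
\Delta(\alpha)=\P(T\leq\alpha\,|\,y\in\cP)-\alpha,\qquad L=\log\frac{2m}{\P(y\in\cP)}.
\]
Probabilities are over both $y$ and $\hS$. The known result is that $\Delta=0$ when $\hS=\Sigma$. We give an exact formula for $\Delta$ that contains this result, and deduce the bounds in Table \ref{tab:summary}.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
Setting & Extra data & Bound on $|\Delta(\alpha)|/C_\alpha$ & Result\\
\hline
Arbitrary $\Sigma$ & $N\geq1$ replicates & $\sqrt{L/N}$, attained & Theorems \ref{thm:full}, \ref{thm:sharp}\\
Diagonal $\Sigma$ & $N\geq2$ replicates & $\varrho\,(1+N^{-1}\log n)\sqrt{L/N}$ & Theorem \ref{thm:diag}\\
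Gaussian $X$, step $k$ & none & $\sqrt{(1+K\tau^2)L/(n-k)}$ & Theorem \ref{thm:random}\\
\hline
\end{tabular}
\caption{\it Size error of the plug-in TG test. Here $\varrho^2$ is the largest share of the variance of $v^Ty$ due to one observation, and $K\tau^2$ is a signal-to-noise ratio for the omitted predictors.}
\label{tab:summary}
\end{table}

\subsection{Conditional confidence intervals}

The truncation limits do not involve $\mu$, so $T(\mu)$ is increasing in $\mu$, and $I=\{\mu:\alpha/2<T(\mu)\leq1-\alpha/2\}$ is an interval. In model \eqref{eq:mod},
\begin{equation}
\label{eq:ci}
\P(v^T\theta\in I\,|\,y\in\cP)=1-\alpha+\Delta(1-\alpha/2)-\Delta(\alpha/2).
\end{equation}
The first two rows of the table therefore also bound coverage errors.

\subsection{Marginalization}

The probability in $L$ is unknown, but it disappears on averaging over outcomes. If at most $M$ disjoint events have probabilities $q_1,q_2,\ldots$, then Jensen's inequality and the maximum entropy bound give
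\begin{equation}
\label{eq:entropy}
\sum_a q_a\sqrt{\log(2m/q_a)}\leq\sqrt{\log\big(2m(M+1)\big)}.
\end{equation}
For $k$ steps of FS, LAR or the lasso, this lets us replace $L$ by $k\log(2p)$ in unconditional statements.

\section{Polyhedral inference with an estimated covariance}
\label{sec:poly}

Each of our problems can be put in the form
\begin{equation}
\label{eq:canon}
y=\theta+Q\xi,\qquad \hS v=QD,
\end{equation}
with $Q$ a fixed matrix and $\xi,D$ independent. In model \eqref{eq:mod}, $QQ^T=\Sigma$ and $\xi$ is standard normal. Since $T$ is unchanged by positive rescaling of $v$, we take $w=Q^Tv$ to be a unit vector. Put $t=w^T\xi$ and $b_i=Q^T\Gamma_i$, where $\Gamma_i$ is the $i$th row of $\Gamma$. Then $s^2=w^TD$ and $\gamma_i=b_i^TD$. Constraints with $b_i=0$ are vacuous, and we may set their slacks to 1. All slacks are then positive almost surely on $\cP$.

A change of variables in \eqref{eq:T} gives
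\[
T=\frac{G_+}{G_-+G_+},\qquad G_\pm=\int_0^{x_\pm}\exp(\mp tz-s^2z^2/2)\,dz.
\]
Our analysis is based on the function
\[
H=\min\{\alpha G_-,\,(1-\alpha)G_+\},
\]
which solves a Stein equation along the estimated direction.

\begin{lemma}[\textbf{Exact formula for the size error}]
\label{lem:identity}
Suppose that $\xi$ has a positive, continuously differentiable density $f$, whose score $\psi=-\nabla\log f$ satisfies $\E\|\psi(\xi)\|<\infty$. For every fixed $D$ with $w^TD>0$,
\[
\Delta(\alpha)=\E\big[(t-D^T\psi(\xi))\,H\,\big|\,y\in\cP\big].
\]
For standard normal $\xi$, this is $\E[(w-D)^T\xi\,H\,|\,y\in\cP]$.
\end{lemma}

\begin{remark}
If $\hS=\Sigma$, then $D=w$, and we recover the exactness of the TG test. In our applications $D$ is not close to $w$. The distance between them is of order $\sqrt{n/N}$ in Theorem \ref{thm:full}, and of constant order in Theorem \ref{thm:diag} with $N=2$. The bounds will come from cancellation in the average over $D$.
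\end{remark}

To exploit this cancellation we integrate by parts in $D$, which requires the derivatives of $H$. Define the nonincreasing function
\begin{equation}
\label{eq:Psi}
\Psi(R)=\min\bigg\{\frac{18\Lambda^{3/2}}{\max\{1,R\}},\,\frac{4}{\bar\alpha R^2}\bigg\},
\qquad\text{so that}\qquad \int_0^\infty\Psi(R)\,dR\leq40\Lambda^{5/2}.
\end{equation}
The bound on the integral follows by splitting it at $R=1/\bar\alpha$.

\begin{lemma}[\textbf{Sensitivity to the slopes}]
\label{lem:sens}
Fix $t$ and positive slacks $d$, and view $H$ as a function of $(\gamma,s^2)$. Then $|t|H\leq1$ and $H\leq2/s$. Moreover, $H$ is the minimum of continuously differentiable functions $H_{i,\pm}(\gamma_i,s^2)$, $i=1,\ldots m$, and any one that attains the minimum satisfies
\[
\bigg|\frac{\partial H_{i,\pm}}{\partial\gamma_i}\bigg|\leq\frac{\Psi(R/s)}{s^2d_i},\qquad
\bigg|\frac{\partial H_{i,\pm}}{\partial (s^2)}\bigg|\leq\frac{8\Lambda}{s^3},
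\qquad\text{where } R=\max_{1\leq l\leq m}\frac{|\gamma_l|}{d_l}.
\]
\end{lemma}

The factor $1/d_i$ reflects the instability seen in the introduction. But $\Psi(R/s)$ is small unless the slope of the tightest constraint is comparable to its slack. The slope is noisy, so the probability of this is at most proportional to the slack. The two effects cancel, whatever the shape of the polyhedron.

\begin{lemma}[\textbf{Averaging over the estimated direction}]
\label{lem:average}
Let $w=e_1$, $\xi=(t,g)$ and $D=(s^2,sh/\sqrt N)$, where $t,g,s,h$ are independent, $t\sim N(0,1)$ and $Ns^2\sim\chi^2_N$. Let $g$ have a positive, continuously differentiable density with integrable score $\psi_g$. Let $h$ have independent standard normal coordinates, except that, if $N\geq3$, $h_1/\sqrt N$ may instead be distributed as one coordinate of a uniform unit vector in $\R^N$. Write $b_i'$ for $b_i$ without its first coordinate, and set
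\[
\kappa=|\psi_{g,1}(g)|+\max_{i:b_i'\neq0}\frac{|b_i'^T\psi_g(g)|}{\|b_i'\|},
\]
with an empty maximum read as 0. Then
\[
|\Delta(\alpha)|\leq\frac{C_\alpha}{\sqrt N}\,\E[1+\kappa\,|\,y\in\cP].
\]
\end{lemma}

\subsection{An arbitrary covariance}

\begin{theorem}[\textbf{Plug-in TG test}]
\label{thm:full}
Let $y\sim N(\theta,\Sigma)$, with $v^T\Sigma v>0$. Let $\hS=N^{-1}\sum_{l=1}^NZ_lZ_l^T$, where the $Z_l\sim N(0,\Sigma)$ are independent of each other and of $y$. For every polyhedron of positive probability and every $0<\alpha<1$,
\[
|\Delta(\alpha)|\leq C_\alpha\sqrt{L/N}.
\]
\end{theorem}

\begin{remark}
The theorem applies when $y$ is the average of $N+1$ independent copies of a Gaussian response, and $\hS$ is their sample covariance divided by $N+1$. All copies are used for selection. The dimension $n$ does not enter the bound, and $\Sigma$ may be singular.
\end{remark}

\begin{remark}
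If $\delta=\sqrt{L/N}\leq1/2$, then $\sup_\alpha|\Delta(\alpha)|\leq C\delta\log^{5/2}(2/\delta)$. To see this, use the theorem on $[\delta,1-\delta]$, and monotonicity of the CDF of $T$ elsewhere.
\end{remark}

\subsection{Sharpness}

The rate is attained by a slab in the plane.

\begin{theorem}[\textbf{Matching lower bound}]
\label{thm:sharp}
In Theorem \ref{thm:full}, take $n=2$, $\theta=0$, $\Sigma=I$, $v=e_1$ and
\[
\cP=\{y:|\sqrt N(y_2+r)-y_1|\leq1\}.
\]
For each $0<\alpha<1$ there are $c_1,c_2,c_3>0$ such that, whenever $N\geq2$ and $c_1\sqrt{\log N}\leq r\leq c_2\sqrt N$,
\[
r^2/4\leq L\leq r^2\qquad\text{and}\qquad\Delta(\alpha)\geq c_3\sqrt{L/N}.
\]
\end{theorem}

In particular, the sufficient condition $L=o(N)$ for asymptotic validity cannot be weakened to $L=O(N)$.

\subsection{Unequal variances}

When $\Sigma$ is diagonal, the number of replicates need not grow at all.

\begin{theorem}[\textbf{Plug-in TG test under heteroskedasticity}]
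\label{thm:diag}
Let $y\sim N(\theta,\Sigma)$ with $\Sigma={\rm diag}(\sigma_1^2,\ldots\sigma_n^2)$ and $v^T\Sigma v>0$. Let $\hS={\rm diag}(\hat\sigma_1^2,\ldots\hat\sigma_n^2)$, where the $\hat\sigma_l^2\sim\sigma_l^2\chi_N^2/N$ are independent of each other and of $y$, and $N\geq2$. Put $\varrho^2=\max_l\sigma_l^2v_l^2/v^T\Sigma v$. For every polyhedron of positive probability and every $0<\alpha<1$,
\[
|\Delta(\alpha)|\leq C_\alpha\,\varrho\,\Big(1+\frac{\log n}{N}\Big)\sqrt{L/N}.
\]
\end{theorem}

\begin{remark}
With three measurements at each design point we have $N=2$, and none of the $n$ variances is estimated consistently. If $\varrho^2=O(1/n)$, the test is still asymptotically exact for $L=o(n/\log^2n)$. Only the contrast has to be spread over many observations. The rows of $\Gamma$ are arbitrary.
\end{remark}

\section{Selection-adjusted tests for FS, LAR, lasso}
\label{sec:seq}

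\subsection{Fixed predictors}

We use the polyhedra constructed in Sections 4.1--4.3 of \citet{TTLT}, for $X$ with columns in general position. After $k$ steps, each has at most $5pk$ constraints. We assume that, with probability one, the procedure completes $k$ steps without ties. The contrast $v$ may be any function of the outcome with $v^T\Sigma v>0$, such as the one giving an active variable's coefficient in the regression of $\theta$ on the active set. Let $I_k$ be the interval in \eqref{eq:ci}.

Theorems \ref{thm:full} and \ref{thm:diag} apply conditionally on each outcome. Marginalizing gives the following.

\begin{corollary}[\textbf{Selection intervals with unknown covariance}]
\label{cor:fixed}
After $k$ steps of FS, LAR or the lasso, for every $\theta$,
\[
\big|\P(v^T\theta\in I_k)-(1-\alpha)\big|\leq C_\alpha\sqrt{k\log(2p)/N}
\]
in the setting of Theorem \ref{thm:full}. In the setting of Theorem \ref{thm:diag}, the same holds with the right side multiplied by $\varrho_k(1+N^{-1}\log n)$, where $\varrho_k$ is the largest value of $\varrho$ over the possible contrasts.
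\end{corollary}

\subsection{Random predictors}

We now observe a single response vector. The rows of $X$ are independent $N(0,\Sigma_X)$ vectors, with $\Sigma_X$ nonsingular. Given $X$, the response has density $f(y\,|\,X\beta)$ with respect to a fixed measure. We assume that $\log f(y\,|\,\eta)$ is finite and twice continuously differentiable in $\eta\in\R^n$, and that for some $K\geq0$,
\begin{equation}
\label{eq:K}
-\nabla_\eta^2\log f(y\,|\,\eta)\preceq KI\qquad\text{for all }y,\eta.
\end{equation}
None of $\Sigma_X,\beta,f,K$ is known to the analyst. Examples include:
\begin{itemize}
\item $y=X\beta+\theta_0+\epsilon$, where $\epsilon\sim N(0,\sigma^2I)$, $\theta_0$ is any fixed or random vector, and $X,\theta_0,\epsilon$ are independent. Here $K=1/\sigma^2$.
\item A linear model with independent Cauchy errors of scale $\sigma$. Here $K=2/\sigma^2$.
\item Binary responses from a logistic model. Here $K=1/4$.
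\end{itemize}

Fix a set $B$ of variables and a variable $j\notin B$. With $\mathsf x$ denoting a row of $X$, we test
\begin{equation}
\label{eq:H0}
H_0:\;{\rm Cov}(\mathsf x_j,\,\mathsf x^T\beta\,|\,\mathsf x_B)=0.
\end{equation}
This says that $\mathsf x_j$ has coefficient zero in the population regression of $\mathsf x^T\beta$ on $(\mathsf x_B,\mathsf x_j)$. It is the population counterpart of the hypothesis tested by \citet{TTLT}, and it does not require $B$ to contain the support of $\beta$. In the logistic model it is equivalent to a zero coefficient in the population least squares regression of the response itself \citep{brillinger}.

The part of $X$ orthogonal to $X_B$ and $y$ will take the place of the replicates. Let $P^\perp$ project onto the orthocomplement of $X_B$ and $y$, put $N=n-|B|-1$, and define
\[
U=X^TP_B^\perp y/\|P_B^\perp y\|,\qquad\hS=X^TP^\perp X/N.
\]
Consider a selection event of the form
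\begin{equation}
\label{eq:event}
\cE=\{WX^Ty\geq0,\;P_B^\perp y\neq0\},\qquad\text{where $W\in\R^{m\times p}$ is a function of $X^TX_B$}.
\end{equation}
Its inequalities read $\Gamma U\geq u$, with $\Gamma=\|P_B^\perp y\|W$ and $u=-WX^TP_By$. Let $T$ be the statistic \eqref{eq:T} with $U$ in place of $y$, with $\mu=0$, and with $v=e_j$ or $v=-e_j$. The standardized contrast $U_j/\hS_{jj}^{1/2}$ is the ordinary $t$-statistic for adding $X_j$ to $X_B$, so $T$ is a selection adjustment of the naive test.

\begin{theorem}[\textbf{TG test for a population coefficient}]
\label{thm:random}
Assume \eqref{eq:K} and $N\geq3$. Let $\cE$ be as in \eqref{eq:event} with $\P(\cE)>0$, and put $L=\log(2m/\P(\cE))$ and $\tau^2={\rm Var}(\mathsf x^T\beta\,|\,\mathsf x_B)$. Under \eqref{eq:H0}, for every $0<\alpha<1$,
\[
\big|\P(T\leq\alpha\,|\,\cE)-\alpha\big|\leq C_\alpha\sqrt{(1+K\tau^2)L/N}.
\]
\end{theorem}

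For a sequential procedure, take $B$ to be the set of variables active at any time before step $k$. When step $k$ adds a variable $j\notin B$, let $T_k$ be the resulting p-value. We consider LAR, the lasso, and the version of FS in \citet{LTTT}, which adds the variable having the largest absolute inner product with the residual.

\begin{corollary}[\textbf{Sequential tests without replication}]
\label{cor:random}
Assume \eqref{eq:K} and $k\leq n-3$. For each of these three procedures, every $k$-step outcome that ends by adding a new variable has the form \eqref{eq:event} up to a null set, with $m=5pk$. If $\mathcal N$ is the event that step $k$ adds a new variable for which \eqref{eq:H0} holds, then
\[
\big|\P(\mathcal N,\;T_k\leq\alpha)-\alpha\,\P(\mathcal N)\big|\leq C_\alpha\sqrt{(1+K\beta^T\Sigma_X\beta)\,\frac{k\log(2p)}{n-k}}.
\]
\end{corollary}

\begin{remark}
At bounded signal strength $K\beta^T\Sigma_X\beta$, the error vanishes whenever $k\log(2p)=o(n)$. The vector $\beta$ may be dense, and the predictors may be arbitrarily close to collinear.
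\end{remark}

\section{Discussion}
\label{sec:disc}

We have shown that the TG test keeps its size, up to an explicit error, when its covariance matrix is estimated. The selection event enters only through its probability and its number of constraints, and only logarithmically. The guarantees are approximate, and Theorem \ref{thm:sharp} shows that this is unavoidable for the plug-in statistic.

Our results concern size and coverage, and make no claim about power. We do not know whether the dependence of $C_\alpha$ on $\alpha$, the factor $\log n$ in Theorem \ref{thm:diag}, or the factor $1+K\tau^2$ in Theorem \ref{thm:random} is needed. Theorem \ref{thm:random} relaxes the assumptions on the response at the cost of Gaussian predictors, and it gives tests but not intervals. It also does not cover the residual sum of squares version of FS, or columns rescaled by their sample norms, because these selection events depend on $\hS$. With fixed predictors, both are covered by Corollary \ref{cor:fixed}.

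\appendix
\section{Proofs}

We use three standard facts. First, a log-concave density on $\R$ with variance 1 is bounded by 1 \citep[Lemma 5.5]{LV}.

Second, the Pr\'ekopa--Leindler inequality \citep{prekopa} states that if nonnegative measurable functions on a Euclidean space satisfy $f_3((a+b)/2)\geq\sqrt{f_1(a)f_2(b)}$ for all $a,b$, then $\int f_3\geq(\int f_1\int f_2)^{1/2}$. It implies that linear images of log-concave vectors are log-concave.

Third, if $\E e^{\lambda Y_i}\leq e^{\lambda^2/2}$ for all $\lambda\in\R$ and $i=1,\ldots m$, then for any event $\cE$ of positive probability,
\begin{equation}
\label{eq:max}
\E\big[\max_iY_i^2\,\big|\,\cE\big]\leq2\log\frac{2m}{\P(\cE)}+2\leq5\log\frac{2m}{\P(\cE)}.
\end{equation}
This follows by integrating the bound $\P(\max_iY_i^2>x\,|\,\cE)\leq\min\{1,2me^{-x/2}/\P(\cE)\}$.

\subsection{Proof of Lemma \ref{lem:identity}}

Consider a line $\xi=\xi_0+zD$ on which $y\in\cP$ holds for $z_-\leq z\leq z_+$, where $z_-<z_+$ may be infinite. Put $\varphi(z)=\exp(-zw^T\xi_0-s^2z^2/2)$. Along the line,
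\[
t=-\frac{\varphi'(z)}{\varphi(z)},\qquad G_-=\frac1{\varphi(z)}\int_{z_-}^z\varphi,\qquad G_+=\frac1{\varphi(z)}\int_z^{z_+}\varphi.
\]
Hence $G_-'=tG_-+1$ and $G_+'=tG_+-1$. Since $T\leq\alpha$ if and only if $(1-\alpha)G_+\leq\alpha G_-$, we have
\[
H'=tH+\alpha-1\{T\leq\alpha\}
\]
except at one point. Also, $H$ vanishes at each finite endpoint. By the first two bounds of Lemma \ref{lem:sens}, whose proof does not use the present lemma, $H$ extended by zero is bounded and Lipschitz on the line.

On almost every such line, $f$ and its derivative $-D^T\psi f$ are integrable, so $\int(Hf)'\,dz=0$. Integrating over the lines gives
\[
\E\big[\big(tH+\alpha-1\{T\leq\alpha\}-D^T\psi(\xi)H\big)1\{y\in\cP\}\big]=0,
\]
which is the claim.

\subsection{Proof of Lemma \ref{lem:sens}}

Substituting $z\mapsto z/s$ in the integrals for $H$ and its derivatives reduces every claim to the case $s=1$, with $t/s$ and $\gamma/s$ in place of $t$ and $\gamma$.

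Suppose that $t\geq0$; the other case is symmetric. Then $G_+\leq\min\{\sqrt{\pi/2},1/t,x_+\}$. If $tx_-\leq1$, then $G_-\leq(e-1)x_-$, and otherwise $G_+\leq1/t<x_-$. Since $H\leq\min\{G_-,G_+\}$ and $R=1/\min\{x_-,x_+\}$, we obtain
\begin{equation}
\label{eq:Hbound}
|t|H\leq1,\qquad H\leq2/\max\{1,R\}.
\end{equation}

Now let $t$ have either sign. Put $\omega_-=\alpha$ and $\omega_+=1-\alpha$, and define
\[
H_{i,\pm}=\omega_\pm\int_0^{x_{i,\pm}}\exp(\mp tz-s^2z^2/2)\,dz,\qquad x_{i,\pm}=\frac{d_i}{\max\{\mp\gamma_i,0\}}\in(0,\infty].
\]
Their minimum is $H$. Fix one of them, and abbreviate its weight, upper limit and integrand by $\omega$, $x$ and $\varphi$. Its derivatives in $\gamma_i$ and $s^2$ have absolute values
\[
\frac{\omega x^2\varphi(x)}{d_i}\qquad\text{and}\qquad\frac\omega2\int_0^xz^2\varphi(z)\,dz.
\]
The first tends to 0 as $x\to\infty$, and is read as 0 when $x=\infty$. Thus $H_{i,\pm}$ is continuously differentiable.

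Suppose that this function attains the minimum, and let $G(z)=\int_0^z\varphi$. For $z\leq x$, we have $G(z)\leq H/\omega\leq e^\Lambda$. Writing $\ell=\log\varphi(z)$,
\[
G(z)=z\int_0^1\exp\big(\ell a+z^2a(1-a)/2\big)\,da.
\]
Jensen's inequality gives $G(z)\geq z\exp(\ell/2+z^2/12)$. Dropping the second term in the exponent gives $G(z)\geq ze^\ell/(1+\ell_+)$, where $\ell_+=\max\{\ell,0\}$. Therefore
\begin{equation}
\label{eq:two}
z^2\varphi(z)\leq G(z)^2e^{-z^2/6},\qquad z^2\varphi(z)\leq z(1+\ell_+)G(z).
\end{equation}

Let $x$ be finite, take $z=x$, and put $J=\omega x^2\varphi(x)$. The first inequality in \eqref{eq:two} gives $J\leq H^2/\bar\alpha$, and also $J\leq H$ if $x^2\geq6\Lambda$. It further gives $\ell\leq2\Lambda+2\log(1/x)$. So if $x^2<6\Lambda$, the second inequality gives
\[
J\leq H(x+2\Lambda x+1)\leq9\Lambda^{3/2}H.
\]
Together with \eqref{eq:Hbound}, these bounds show that $J\leq\Psi(R)$.

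For the derivative in $s^2$, split the integral at $z_0=\sqrt{6\Lambda}$ and use \eqref{eq:two} beyond that point:
\[
\omega\int_0^xz^2\varphi(z)\,dz\leq6\Lambda H+He^\Lambda\int_{z_0}^\infty e^{-z^2/6}\,dz\leq(6\Lambda+2)H\leq16\Lambda.
\]

\subsection{Proof of Lemma \ref{lem:average}}

Apply Lemma \ref{lem:identity} conditionally on $(s,h)$, which is independent of the selection event. This gives
\begin{equation}
\label{eq:split}
\Delta(\alpha)=\E\Big[(1-s^2)tH-\frac s{\sqrt N}\,h^T\psi_g\,H\;\Big|\;y\in\cP\Big].
\end{equation}
The first term contributes at most $\E|1-s^2|\leq\sqrt{2/N}$.

For the second, fix $(t,g,s)$ with positive slacks, and write $\E_h$ for the average over $h$. If every $b_i'$ is zero, then $H$ does not depend on $h$ and the average vanishes. Otherwise let
\[
d_*=\min_{i:b_i'\neq0}d_i/\|b_i'\|,
\]
attained at $i_*$. Note that $d_*$ and $i_*$ do not depend on $h$.

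By Lemma \ref{lem:sens}, $H$ is bounded and Lipschitz in $h$. For a normal coordinate, $\E_h[h_lH]=\E_h[\partial_lH]$. For a spherical first coordinate, whose density is proportional to $(N-h_1^2)_+^{(N-3)/2}$, we have $\E_h[h_1H]=\E_h[\vartheta\,\partial_1H]$ with $\vartheta=(N-h_1^2)/(N-1)$, and $|\vartheta-1|\leq1$.

Wherever $H$ is differentiable, its gradient equals that of any $H_{i,\pm}$ attaining the minimum. Since $\nabla_h\gamma_i=sb_i'/\sqrt N$ and $\|b_i'\|/d_i\leq1/d_*$, it follows that
\[
\frac s{\sqrt N}\,\big|\E_h[h^T\psi_g\,H]\big|\leq\frac{\kappa}{Nd_*}\,\E_h\Psi(R/s).
\]
Now $R/s\geq|Y|$, where $Y=\gamma_{i_*}/(sd_{i_*})$. As a function of $h$, this variable is log-concave with variance $1/(Nd_*^2)$, so its density is at most $\sqrt Nd_*$. By \eqref{eq:Psi},
\[
\E_h\Psi(R/s)\leq\E_h\Psi(|Y|)\leq80\Lambda^{5/2}\sqrt Nd_*.
\]
The factor $d_*$ cancels, leaving the bound $80\Lambda^{5/2}\kappa/\sqrt N$. Averaging over $(t,g,s)$ completes the proof.

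\subsection{Proof of Theorem \ref{thm:full}}

Choose a square matrix $Q$ with $QQ^T=\Sigma$ and $Q^Tv=e_1$. We may write $y=\theta+Q(t,g)$ and $Z_l=Q(t_l,g^{(l)})$, with all coordinates independent standard normal. Then \eqref{eq:canon} holds with
\[
D=\frac1N\sum_lt_l\,(t_l,g^{(l)})=(s^2,sh/\sqrt N),\qquad s^2=\frac1N\sum_lt_l^2,\qquad h=\frac{\sum_lt_lg^{(l)}}{s\sqrt N}.
\]
Given $t_1,\ldots t_N$, the vector $h$ is standard normal, so it is independent of $s$. Lemma \ref{lem:average} applies with $\psi_g(g)=g$, and \eqref{eq:max} gives $\E[\kappa\,|\,y\in\cP]\leq2\sqrt{5L}$. Since $L\geq\log2$, the result follows.

\subsection{Proof of Theorem \ref{thm:sharp}}

It is enough to find $c>0$ such that $L/r^2\to1/2$ and $\sqrt N\Delta(\alpha)/r\to c$ along every sequence with $r/\sqrt{\log N}\to\infty$ and $r/\sqrt N\to0$. Indeed, if the theorem failed with $c_3=c/2$ for all choices of $c_1,c_2$, the failures would form such a sequence.

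Write $y=(t,g)$ and $\eta=\sqrt N(g+r)-t$, so that $\cP=\{|\eta|\leq1\}$. The density of $(t,\eta)$ is
\[
\frac{\phi(r)}{\sqrt N}\,\phi(t)\exp\Big(\frac{r(t+\eta)}{\sqrt N}-\frac{(t+\eta)^2}{2N}\Big).
\]
By dominated convergence, $\P(y\in\cP)\sim2\phi(r)/\sqrt N$, which gives $L/r^2\to1/2$. Likewise, the conditional law of $(t,\eta)$ converges in total variation to $N(0,1)\otimes{\rm Unif}(-1,1)$.

Substitute $\psi_g=g=-r+(t+\eta)/\sqrt N$ in \eqref{eq:split}. Using $|t|H\leq1$ and $sH\leq2$, we get
\[
\Delta(\alpha)=\frac r{\sqrt N}\,\E[shH\,|\,y\in\cP]+O(N^{-1/2}).
\]
Along the direction $D$, the variable $\eta$ changes at rate $sh-s^2$. Thus $x_-$ and $x_+$ are $(1\pm\eta)/|sh-s^2|$, in an order set by the sign of $h-s$. So $H$ is a function of $(t,\eta,s,h)$ that does not depend on $N$, and it is continuous at $s=1$ when $h\neq1$. As $s\to1$ in probability and $sH\leq2$, the expectation converges to $c=\E[hH]$, computed with $s=1$ under the limiting law.

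Under that law $\eta$ is symmetric and independent of $t$, so $\E[H\,|\,h]=\bar H(|h-1|)$ for a function $\bar H$. It is strictly decreasing, because $G_\pm$ is strictly increasing in $x_\pm$. Hence
\[
c=\int_0^\infty h\,\big(\bar H(|h-1|)-\bar H(h+1)\big)\,\phi(h)\,dh>0.
\]

\subsection{Proof of Theorem \ref{thm:diag}}

Here the analogue of $\kappa$ depends on $\hS$, so we need a weighted form of the density bound.

\begin{lemma}
\label{lem:section}
Let $Z$ have a log-concave density $f$ on $\R^n$, let $\kappa$ be a seminorm, and let $a^TZ$ have standard deviation $\varsigma>0$. For every measurable $\varphi\geq0$,
\[
\E[\varphi(a^TZ)\kappa(Z)]\leq\frac{32}{\varsigma}\,\E[\kappa(Z)]\int_\R\varphi.
\]
\end{lemma}

\begin{proof}
After a linear change of variables, assume that $a^TZ=Z_1$ and $\varsigma=1$. We may assume that $\mu=\E\kappa(Z)>0$. Define
\[
A(x)=\int f(x,z)1\{\kappa(x,z)\leq2\mu\}\,dz,\qquad S(x,M)=\int f(x,z)1\{\kappa(x,z)\geq M\}\,dz.
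\]
Both are at most 1, and $\int A\geq1/2$ by Markov's inequality. For $M\geq4\mu$, the midpoint of a point with $\kappa\geq M$ and a point with $\kappa\leq2\mu$ has $\kappa\geq M/4$. So by Pr\'ekopa--Leindler, for all $x_0$ and $x$,
\[
S\big((x_0+x)/2,\,M/4\big)\geq\sqrt{S(x_0,M)A(x)}\geq\sqrt{S(x_0,M)}\,A(x).
\]
Integrating over $x$ gives $\sqrt{S(x_0,M)}\leq4\,\P(\kappa(Z)\geq M/4)\leq16\mu/M$. Therefore
\[
\int\kappa(x_0,z)f(x_0,z)\,dz=\int_0^\infty S(x_0,M)\,dM\leq\int_0^\infty\min\{1,(16\mu/M)^2\}\,dM=32\mu.
\]
Multiply by $\varphi(x_0)$ and integrate.
\end{proof}

Take $Q=\Sigma^{1/2}$, so that $\|w\|_\infty=\varrho$, and write $\hat\sigma_l^2=\sigma_l^2Z_l$ with independent $Z_l\sim\chi_N^2/N$. The vector $Z$ is log-concave because $N\geq2$. We have
\[
D=w\circ Z,\qquad\gamma_i=(b_i\circ w)^TZ,\qquad s^2=(w\circ w)^TZ.
\]
Also $\E s^2=1$ and ${\rm Var}(s^2)\leq2\varrho^2/N$, so $\P(s^2<1/2)\leq2\,\E|s^2-1|\leq3\varrho/\sqrt N$.

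Let $\chi(x)=\min\{1,(4x-1)_+\}$ and $\tilde H=\chi(s^2)H$. Apply Lemma \ref{lem:identity} given $Z$, multiply by $\chi(s^2)$, and average. This gives
\begin{equation}
\label{eq:diag1}
|\Delta(\alpha)|\leq\frac{3\varrho}{\sqrt N}+\big|\E[(D-w)^T\xi\,\tilde H\,|\,y\in\cP]\big|.
\end{equation}
Fix $\xi$ with positive slacks. By Lemma \ref{lem:sens}, $\tilde H$ is bounded and Lipschitz in $Z$. Integration by parts for the gamma density gives $\E_Z[(Z_l-1)\tilde H]=(2/N)\E_Z[Z_l\,\partial_l\tilde H]$, and so
\begin{equation}
\label{eq:diag2}
\E_Z[(D-w)^T\xi\,\tilde H]=\frac2N\,\E_Z\big[(w\circ\xi\circ Z)^T\nabla_Z\tilde H\big].
\end{equation}

Put $a_0=w\circ w$, which has norm at most 1. For the indices $i\geq1$ with $b_i\circ w\neq0$, put $a_i=(b_i\circ w)/\|b_i\circ w\|$. Let $d_*$ be the minimum of $d_i/\|b_i\circ w\|$ over these indices, attained at $i_*$. Define the seminorm
\[
\kappa(Z)=\max_{i\geq0}|a_i^T(w\circ\xi\circ Z)|.
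\]
The function $\tilde H$ vanishes unless $s\geq1/2$. Since $s^{-2}\Psi(R/s)$ is nonincreasing in $s$, it is at most $4\Psi(R)$ in that range. Moreover, $R\geq|a_{i_*}^TZ|/d_*$. Lemma \ref{lem:sens} therefore gives, almost everywhere,
\[
\big|(w\circ\xi\circ Z)^T\nabla_Z\tilde H\big|\leq\kappa(Z)\bigg(\frac4{d_*}\Psi\Big(\frac{|a_{i_*}^TZ|}{d_*}\Big)+C\Lambda\bigg).
\]
(The first term is absent if every $b_i\circ w$ is zero.) By Lemma \ref{lem:section} with $\varsigma=\sqrt{2/N}$, and by \eqref{eq:Psi}, the quantity in \eqref{eq:diag2} is at most $C_\alpha N^{-1/2}\E_Z\kappa(Z)$ in absolute value.

It remains to average over $\xi$. Given $Z$, the variable $\kappa$ is the largest absolute value among at most $m+1$ centered normal variables, each with standard deviation at most $\varrho\max_lZ_l$. As $Z$ is independent of $\xi$, \eqref{eq:max} yields
\[
\E[\kappa\,|\,y\in\cP]\leq C\varrho\sqrt L\;\E\max_lZ_l.
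\]
Finally, $\E e^{NZ_l/4}=2^{N/2}$, so Jensen's inequality gives $\E\max_lZ_l\leq2+4N^{-1}\log n$. Substituting in \eqref{eq:diag1} proves the theorem.

\subsection{Proof of Corollary \ref{cor:fixed}}
\label{app:count}

There are at most $(2p)^k$ sequences of $k$ variables and signs. For the lasso, such a sequence also identifies the deletions, since a step is a deletion exactly when its variable is already active.

The LAR and lasso polyhedra of \citet{TTLT} additionally record which candidate knots at step $\ell$ lie below the previous knot $\lambda_{\ell-1}$. This creates no further outcomes of positive probability. Each candidate knot is the root of an affine function of $\lambda$: either the slack in a bound on a residual correlation, or a signed active coefficient. This function is nonnegative at $\lambda_{\ell-1}$, and its slope is determined by $X^TX_{A_{\ell-1}}$ and the active signs, where $A_{\ell-1}$ is the active set. In the absence of ties, the sign of the slope thus determines the side of $\lambda_{\ell-1}$ on which the root falls. (The move that undoes step $\ell-1$ is never a candidate.)

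Now apply \eqref{eq:ci} and Theorem \ref{thm:full} or \ref{thm:diag} to each outcome, and use \eqref{eq:entropy} with $M=(2p)^k$ and $m=5pk$.

\subsection{Proof of Theorem \ref{thm:random}}

We may assume that $L\leq N$, since otherwise the bound is trivial. We also assume that $\tau>0$; if $\tau=0$, the same proof applies with every term involving $\zeta$ omitted.

{\it Decomposition of the design.} Population regression on $X_B$ gives
\[
X_j=X_B\beta'+\sigma_jx,\qquad X\beta=X_B\beta''+\zeta,
\]
where $\sigma_j>0$, $x\sim N(0,I_n)$ and $\zeta\sim N(0,\tau^2I_n)$. Under \eqref{eq:H0}, $X_B$, $x$ and $\zeta$ are independent. Regressing all columns on these three, we can write
\[
X=X_BM_0+xc^T+\zeta a^T+GM^T.
\]
Here $M_0,c,a,M$ are deterministic, and $G$ is an independent matrix of standard normals. We have $c_j=\sigma_j$ and $a_j=0$, and the $j$th row of $M$ is zero. Since $y$ depends on $X$ only through $X\beta$, the pair $(x,G)$ is independent of $(X_B,\zeta,y)$.

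{\it Reduction to Lemma \ref{lem:average}.} Work on the event $P_B^\perp y\neq0$. Let $e=P_B^\perp y/\|P_B^\perp y\|$, and condition on the $\sigma$-field $\cF$ generated by
\[
X_B,\quad y,\quad P_Bx,\quad P_BG,\quad(I-ee^T)\zeta.
\]
This fixes $P_BX$, and hence $X^TX_B$, $\Gamma$ and $u$. It also fixes $\nu=\|P^\perp\zeta\|/\sqrt N$. Given $(X_B,y)$, the vector $\zeta$ has density proportional to $e^{-V}$, where
\[
V(\zeta)=\frac{\|\zeta\|^2}{2\tau^2}-\log f(y\,|\,X_B\beta''+\zeta).
\]
In particular, $\nu>0$ almost surely. Put $\tilde x=P^\perp x/\|P^\perp x\|$, and define
\[
t=e^Tx,\qquad s=\frac{\|P^\perp x\|}{\sqrt N},\qquad g=\Big(\frac{e^T\zeta}{\nu},\,G^Te\Big),\qquad h=\Big(\frac{\tilde x^T\zeta}{\nu},\,G^T\tilde x\Big).
\]
With $Q=[c,\;\nu a,\;M]$ and $v=e_j/\sigma_j$, direct calculation gives
\[
U=Q(t,g),\qquad Q^Tv=e_1,\qquad\hS v=Q(s^2,sh/\sqrt N).
\]
The contrast $-e_j$ is handled by changing the signs of $x$ and $c$.

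Given $\cF$, the variables $t$, $s$, $\tilde x$, $G^Te$, $P^\perp G$ and $g_1$ are independent. Here $t$ and $G^Te$ are standard normal, $Ns^2\sim\chi^2_N$, and $\tilde x$ is uniform on the unit sphere of an $N$-dimensional space. Thus $h_1$ has the spherical law allowed in Lemma \ref{lem:average}, and $G^T\tilde x$ is standard normal and independent of $\tilde x$. The density of $g_1$ is proportional to the restriction of $e^{-V}$ to a line, and its score is
\[
\psi_{g,1}=\nu\,e^T\nabla V(\zeta).
\]
This score is integrable by the moment bounds below. Applying Lemma \ref{lem:average} given $\cF$, and then averaging, we obtain
\begin{equation}
\label{eq:rand}
\big|\P(T\leq\alpha\,|\,\cE)-\alpha\big|\leq C_\alpha N^{-1/2}\,\E[1+\kappa\,|\,\cE].
\end{equation}

{\it Bounding the score.} We have $\kappa\leq2|\psi_{g,1}|+\max_i|Y_i|$, where each of the $m$ variables $Y_i$ is the inner product of $G^Te$ with an $\cF$-measurable vector of norm at most 1. By \eqref{eq:max}, $\E[\max_i|Y_i|\,|\,\cE]\leq\sqrt{5L}$.

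Let $K'=K+\tau^{-2}$. By \eqref{eq:K}, $V(\zeta+\lambda e)\leq V(\zeta)+\lambda e^T\nabla V(\zeta)+K'\lambda^2/2$. Translation invariance of Lebesgue measure then gives, for every $\lambda\in\R$,
\[
1=\E\big[\exp\big(V(\zeta)-V(\zeta+\lambda e)\big)\,\big|\,X_B,y\big]\geq\exp(-K'\lambda^2/2)\,\E\big[\exp\big(-\lambda e^T\nabla V(\zeta)\big)\,\big|\,X_B,y\big].
\]
Hence \eqref{eq:max} yields $\E[(e^T\nabla V)^2\,|\,\cE]\leq5K'L$.

Next, $N\nu^2/\tau^2\leq S$, where $S=\|P_B^\perp\zeta\|^2/\tau^2\sim\chi^2_{N+1}$. By Jensen's inequality and $L\leq N$,
\[
\E[S\,|\,\cE]\leq4\log\frac{\E\exp(S/4)}{\P(\cE)}\leq2(N+1)\log2+4L\leq CN.
\]
So $\E[\nu^2\,|\,\cE]\leq C\tau^2$, and the Cauchy--Schwarz inequality gives $\E[|\psi_{g,1}|\,|\,\cE]\leq C\sqrt{(1+K\tau^2)L}$. Substituting in \eqref{eq:rand} completes the proof.

\subsection{Proof of Corollary \ref{cor:random}}

Through step $k$, every constraint vector of the three procedures is a linear combination of vectors of the form
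\[
P_A^\perp X_i=X_i-X_A(X_A^TX_A)^{-1}X_A^TX_i\qquad\text{or}\qquad X_A(X_A^TX_A)^{-1}e_l,
\]
where $A\subseteq B$ is an earlier active set; for LAR and the lasso, see Sections 4.2 and 4.3 of \citet{TTLT}. For a fixed outcome, the coefficients of these combinations are functions of $X^TX_B$. By Appendix \ref{app:count}, so are the lists of candidates. This gives the form \eqref{eq:event}, after padding $W$ with zero rows.

Ties can be ignored. The set of pairs $(X,y)$ that produce a tie, or have $P_B^\perp y=0$, is Lebesgue null. It is invariant under rescaling $y$ and under rotating $X$ and $y$ together, so its section at every $y\neq0$ is null. Given $y$, the matrix $X$ has a density, and when $y=0$ no variable is added.

Finally, $N\geq n-k$ and $\tau^2\leq\beta^T\Sigma_X\beta$ for every outcome. Multiply the bound of Theorem \ref{thm:random} by $\P(\cE)$, sum over the outcomes that make up $\mathcal N$, and apply \eqref{eq:entropy}.

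\begin{thebibliography}{99}

\bibitem[Andrews et al.(2024)]{andrews}
Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. {\it Quarterly Journal of Economics} 139, 305--358.

\bibitem[Aza\"is et al.(2018)]{azais}
Aza\"is, J.-M., De Castro, Y. and Mourareau, S. (2018). Power of the spacing test for least-angle regression. {\it Bernoulli} 24, 465--492.

\bibitem[Brillinger(1983)]{brillinger}
Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In {\it A Festschrift for Erich L. Lehmann}. Wadsworth.

\bibitem[Cand\`es et al.(2018)]{candes}
Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. {\it Journal of the Royal Statistical Society, Series B} 80, 551--577.

\bibitem[Chen and Gao(2026)]{chen}
Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

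\bibitem[Hoshino and Nakano(2026)]{hoshino}
Hoshino, T. and Nakano, R. (2026). Valid tests and confidence intervals in difference-in-differences. arXiv:2610.01464.

\bibitem[Jasiak and Tuvaandorj(2026)]{jasiak}
Jasiak, J. and Tuvaandorj, P. (2026). Selective inference for survey-weighted generalized linear models: growing dimension and average marginal effects. arXiv:2304.07855.

\bibitem[Lee et al.(2016)]{lee}
Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. {\it Annals of Statistics} 44, 907--927.

\bibitem[Lockhart et al.(2014)]{LTTT}
Lockhart, R., Taylor, J., Tibshirani, R. J. and Tibshirani, R. (2014). A significance test for the lasso. {\it Annals of Statistics} 42, 413--468.

\bibitem[Lov\'asz and Vempala(2007)]{LV}
Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\it Random Structures and Algorithms} 30, 307--358.

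\bibitem[Markovic et al.(2017)]{markovic}
Markovic, J., Xia, L. and Taylor, J. (2017). Unifying approach to selective inference with applications to cross-validation. arXiv:1703.06559.

\bibitem[Panigrahi(2023)]{panigrahi}
Panigrahi, S. (2023). Carving model-free inference. {\it Annals of Statistics} 51, 2318--2341.

\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Scientiarum Mathematicarum} 34, 335--343.

\bibitem[Rinaldo et al.(2019)]{rinaldo}
Rinaldo, A., Wasserman, L. and G'Sell, M. (2019). Bootstrapping and sample splitting for high-dimensional, assumption-lean inference. {\it Annals of Statistics} 47, 3438--3469.

\bibitem[Russo and Zou(2016)]{russo}
Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. {\it Proceedings of AISTATS}.

\bibitem[Stein(1986)]{stein}
Stein, C. (1986). {\it Approximate Computation of Expectations}. Institute of Mathematical Statistics.

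\bibitem[Taylor and Tibshirani(2018)]{TT}
Taylor, J. and Tibshirani, R. (2018). Post-selection inference for $\ell_1$-penalized likelihood models. {\it Canadian Journal of Statistics} 46, 41--61.

\bibitem[Tian and Taylor(2017)]{tian}
Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. {\it Scandinavian Journal of Statistics} 44, 480--499.

\bibitem[Tibshirani et al.(2016)]{TTLT}
Tibshirani, R. J., Taylor, J., Lockhart, R. and Tibshirani, R. (2016). Exact post-selection inference for sequential regression procedures. {\it Journal of the American Statistical Association} 111, 600--620. arXiv:1401.3889.

\bibitem[Tibshirani et al.(2018)]{TRTW}
Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. {\it Annals of Statistics} 46, 1255--1287.

\end{thebibliography}

\end{document}
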